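# Technical Note—A Bernoulli Substitution for the Mean-Variance Bound on Expected Excess

Claude

*Autonomous unpublished manuscript*

We give a short proof of the known formula for the largest value of $E(X-x)^+$ over all real random variables with a given mean and a given finite variance. An affine substitution turns the two moment conditions into $EZ=EZ^2=p$. The upper bound is then a multiple of the prescribed moment $EZ^2$, and a Bernoulli variable attains it by inspection. The inequality used is the classical quadratic majorant; the simplification lies in the substitution. We also recover the formulas for symmetric and for nonnegative variables, and the minimax programs for simple recourse with convex penalties.

THE MINIMAX treatment of stochastic linear programs by Jagannathan [4] rests on one theorem: among variables with mean $0$ and variance $\sigma^2$, the largest expected excess over a level $x$ is $[(\sigma^2+x^2)^{1/2}-x]/2$. The result goes back to Scarf [9], who treated nonnegative demand, and to Bowers [1]. The proof in [4] applies the Schwarz inequality twice and then optimizes over a probability mass. Marinelli [7], building on [2], also optimizes over a tail probability.

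Two shorter proofs are known. Gallego and Moon [3] write $u^+=(u+|u|)/2$, bound $E|X-x|$ by the Schwarz inequality, and then verify that a certain two-point distribution is extremal; see [6, Section 2.1] for a recent account. Bowers places a parabola above $(t-x)^+$ and computes its expectation, and sharpness again requires checking a two-point distribution. A modern version of this approach is [5, Proposition 6.5].

Our proof uses Bowers's parabola, in coordinates where it is simply $z^2$. Its expectation is then one of the data. The extremal variable satisfies $Z^2=Z$, so its mean, its second moment and its objective value are all the same number. Compared with [3], we need neither the absolute-value identity nor the Schwarz inequality. Compared with [1], we need not evaluate the expectation of the majorant. The separate check of a two-point distribution is reduced to inspection. Since those proofs are already brief, the gain is a few steps of calculation, and we claim no new inequality or general method.

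Section 1 proves the theorem and deduces the three corollaries of [4]. Sections 2 and 3 recover the deterministic programs for random right-hand sides and for random constraint coefficients.

## 1. PRELIMINARY RESULTS

For real $\mu$ and $0\le\sigma<\infty$, write $X\in\Gamma(\mu,\sigma)$ if the distribution of $X$ has mean $\mu$ and variance $\sigma^2$. The class $\Gamma_s(\mu,\sigma)$ also requires symmetry about $\mu$, and $\Gamma_+(\mu,\sigma)$ also requires $X\ge0$. We put $u^+=\max(u,0)$, so that $E(X-x)^+=\int_x^\infty(t-x)\,dF(t)$ when $X$ has distribution function $F$.

**THEOREM 1.** *For every real $x$ and every $\sigma\ge0$,*

$$\max_{X\in\Gamma(0,\sigma)}E(X-x)^+=\frac{(\sigma^2+x^2)^{1/2}-x}{2}.$$

*Proof.* Let $r=(\sigma^2+x^2)^{1/2}$. If $r=0$, both sides vanish. Otherwise put $p=(r-x)/(2r)\in[0,1]$ and substitute $X=x+r(2Z-1)$. The class $\Gamma(0,\sigma)$ is defined by $EX=0$ and $E(X-x)^2=r^2$. These conditions become $EZ=p$ and $E(2Z-1)^2=1$, that is,

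$$EZ=EZ^2=p.\tag{1}$$

Since $2z-1=z^2-(1-z)^2$, we have $(2z-1)^+\le z^2$. Hence

$$E(X-x)^+=r\,E(2Z-1)^+\le r\,EZ^2=rp=(r-x)/2.$$

A Bernoulli variable with mean $p$ has $Z=Z^2=(2Z-1)^+$, so it satisfies (1) and gives equality. ∎

**COROLLARY 1.1.** *For all real $\mu,x$ and $\sigma\ge0$, with $r=[\sigma^2+(x-\mu)^2]^{1/2}$,*

$$\max_{X\in\Gamma(\mu,\sigma)}E(X-x)^+=\frac{r-(x-\mu)}{2},$$

*and the maximum is attained by a variable with values in $\{x-r,\,x+r\}$.*

*Proof.* Apply Theorem 1 and its proof to $X-\mu$ at the level $x-\mu$. ∎

The next two corollaries use the standard fact that $E(X-x)^+$ is convex in $x$, and so lies below its chords.

**COROLLARY 1.2.** *For all real $\mu,x$ and $\sigma\ge0$, with $y=x-\mu$,*

$$\max_{X\in\Gamma_s(\mu,\sigma)}E(X-x)^+=\begin{cases}\sigma^2/(8y),& y>\sigma/2,\\ (\sigma-y)/2,& |y|\le\sigma/2,\\ -y-\sigma^2/(8y),& y<-\sigma/2.\end{cases}$$

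(In [4] this formula is printed with $x$ in place of $y$, which is the case $\mu=0$.)

*Proof.* The case $\sigma=0$ is immediate, so take $\sigma>0$ and translate to $\mu=0$. Symmetry gives $E(X-y)^+=-y+E(X+y)^+$. The claimed formula obeys the same relation, so we may assume $y\ge0$.

For $y\ge\sigma/2$, put $Z=|X|/(2y)$. By symmetry,

$$E(X-y)^+=\tfrac12E(|X|-y)^+=\tfrac y2E(2Z-1)^+\le\tfrac y2EZ^2=\sigma^2/(8y).$$

Equality holds when $Z$ is Bernoulli with mean $\sigma^2/(4y^2)\le1$ and $X$ is $2yZ$ times an independent fair sign.

Thus $E(X-y)^+$ is at most $\sigma/4$ at $y=\sigma/2$. By Theorem 1 it is at most $\sigma/2$ at $y=0$. Between these points it is therefore at most the chord $(\sigma-y)/2$, which is attained when $X=\pm\sigma$ with equal probabilities. ∎

**COROLLARY 1.3.** *Let $\mu>0$, $\sigma\ge0$ and $M=(\sigma^2+\mu^2)/\mu$. With $r$ as in Corollary 1.1,*

$$\max_{X\in\Gamma_+(\mu,\sigma)}E(X-x)^+=\begin{cases}[r-(x-\mu)]/2,& x\ge M/2,\\ \mu(1-x/M),& 0\le x<M/2,\\ \mu-x,& x<0.\end{cases}$$

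*Proof.* We have $r^2=x^2-\mu(2x-M)$. If $x\ge M/2$, then $r\le x$, so the maximizer in Corollary 1.1 is nonnegative. This proves the first case.

At $x=M/2$ we have $r=x$, and the bound is $\mu/2$. At $x=0$ the expected excess is $\mu$. Between these points it is at most the chord $\mu(1-x/M)$. The chord is attained by $X=MZ$ with $Z$ Bernoulli of mean $\mu/M$, and this $X$ lies in $\Gamma_+(\mu,\sigma)$.

For $x<0$, every member of the class has $E(X-x)^+=\mu-x$. ∎

*Remark.* The proof of Theorem 1 discards only the term $z^2-(2z-1)^+=\min\{z^2,(1-z)^2\}$. Keeping it gives, for $X\in\Gamma(0,\sigma)$ and $r=(\sigma^2+x^2)^{1/2}>0$,

$$\frac{r-x}{2}-E(X-x)^+=\frac1{4r}\,E\min\{(X-x+r)^2,\,(X-x-r)^2\}.$$

Every maximizer is therefore supported on $\{x-r,x+r\}$. Its mean fixes the two weights, so the maximizing distribution is unique.

## 2. SIMPLE RECOURSE WITH RANDOM RHS ELEMENTS

From here on $x$ denotes a decision vector in a convex polyhedron $S$. The simple recourse model of [4] has expected cost

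$$c'x+\sum_{i=1}^m E\big[\alpha_i(b_i-a_i'x)^++\beta_i(a_i'x-b_i)^+\big],\tag{2}$$

where we assume $\alpha_i+\beta_i\ge0$. The $i$th penalty can be written

$$\beta_i(a_i'x-b_i)+(\alpha_i+\beta_i)(b_i-a_i'x)^+.\tag{3}$$

Let the $a_i$ be fixed, and let the only restrictions on the distribution of $b$ be $b_i\in\Gamma(\bar b_i,\sigma_i)$ for each $i$. For fixed $x$, the terms of (2) can be maximized separately by taking the $b_i$ independent. By (3) and Corollary 1.1, the minimax problem is

$$\min_{x\in S}\;c'x+\sum_{i=1}^m\Big\{\beta_iy_i+\tfrac12(\alpha_i+\beta_i)\big[(\sigma_i^2+y_i^2)^{1/2}-y_i\big]\Big\},\qquad y_i=a_i'x-\bar b_i.\tag{4}$$

For $\Gamma_s$, or for $\Gamma_+$ with $\bar b_i>0$, replace $[(\sigma_i^2+y_i^2)^{1/2}-y_i]/2$ by the value in Corollary 1.2 or 1.3 at the level $a_i'x$. In each case the objective is convex, since it is a maximum of the convex functions (2).

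## 3. RANDOM $a_{ij}$ ELEMENTS

Now let $b_i=\bar b_i$ be fixed, and let the only restrictions on the rows be that $a_i$ has mean $\bar a_i$ and covariance matrix $V_i$. Then $b_i-a_i'x$ has mean $-y_i$, where $y_i=\bar a_i'x-b_i$, and variance $x'V_ix$. By (3) and Corollary 1.1, the expected cost is at most the objective of (4) with $\sigma_i^2=x'V_ix$.

To see that this bound is attained, we must realize the extremal scalar variable by a random vector. This is the projection property of Popescu [8]; see also [10]. We include a short construction, dropping the index $i$.

If $\sigma^2=x'Vx=0$, then $a'x$ is constant and there is nothing to prove. Otherwise let $\xi\in\Gamma(0,\sigma)$ be arbitrary, and let $G$ be independent of $\xi$ with mean $0$ and covariance $V$. Put

$$u=Vx/\sigma^2,\qquad a=\bar a+(I-ux')G+u\xi.$$

Since $x'u=1$, we have $a'x=\bar a'x+\xi$. The vector $a$ has mean $\bar a$ and covariance

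$$(I-ux')V(I-xu')+\sigma^2uu'=(V-\sigma^2uu')+\sigma^2uu'=V.$$

Choosing $\xi$ extremal in each row, with the rows independent, attains the bound. The minimax problem is thus the convex program (4) with $\sigma_i^2=x'V_ix$ and $y_i=\bar a_i'x-b_i$.

## REFERENCES

1. N. L. Bowers, Jr., "An Upper Bound on the Stop-Loss Net Premium—Actuarial Note," *Trans. Soc. Actuaries* 21, 211–217 (1969).
2. V. H. de la Peña, R. Ibragimov and S. Jordan, "Option Bounds," *J. Appl. Probab.* 41A, 145–156 (2004).
3. G. Gallego and I. Moon, "The Distribution Free Newsboy Problem: Review and Extensions," *J. Oper. Res. Soc.* 44, 825–834 (1993).
4. R. Jagannathan, "Minimax Procedure for a Class of Linear Programs under Uncertainty," *Oper. Res.* 25, 173–177 (1977).
5. D. Kuhn, S. Shafiee and W. Wiesemann, "Distributionally Robust Optimization," arXiv:2411.02549 (2024).
6. Z. Li and A. Prokhorov, "Improved Semi-Parametric Bounds for Tail Probability and Expected Loss: Theory and Applications," arXiv:2404.02400 (2024).
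7. C. Marinelli, "On Some Semi-Parametric Estimates for European Option Prices," arXiv:2306.10929 (2023).
8. I. Popescu, "Robust Mean-Covariance Solutions for Stochastic Optimization," *Oper. Res.* 55, 98–112 (2007).
9. H. Scarf, "A Min-Max Solution of an Inventory Problem," in *Studies in the Mathematical Theory of Inventory and Production*, pp. 201–209, K. J. Arrow, S. Karlin and H. Scarf (eds.), Stanford University Press, Stanford, Calif., 1958.
10. Y.-L. Yu, Y. Li, D. Schuurmans and C. Szepesvári, "A General Projection Property for Distribution Families," in *Advances in Neural Information Processing Systems* 22, 2009.
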